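# Stability Optimization of Positive Semi-Markov Jump Linear Systems with an Unknown Switching Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Ogura, and Sugimoto showed that the mean decay rate of a positive semi-Markov jump linear system can be maximized by convex optimization when the switching law is known and the sojourn times are bounded. We treat unknown laws, for log-convex parametrizations on a compact feasible set.

For bounded sojourn times and an irreducible embedded chain, a convex program built from $m$ observations per mode gives, with high probability, a constant parameter whose decay rate is within $O(m^{-1/2})$ of the optimum. This order is optimal. Given a norm bound on the system matrices, the error bound is independent of the state dimension and of the number of parameters.

We then give a rule that retunes the parameter from a delayed record of the switching and loses nothing in decay rate. For every semi-Markov law, with arbitrary sojourn times, and for all $p>0$ at once, its $p$th moment decay rate is at least that of the best constant parameter for that law and that $p$. The same holds for the almost sure rate under stationary ergodic switching. For bounded sojourn times, the mean exceeds the optimal exponential by at most a factor $\exp(O(\sqrt t\log^3t))$, and no rule with delayed observations can improve the order $\sqrt t$ in general.

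## 1. Introduction

Positive linear systems with randomly switching coefficients describe populations in fluctuating environments [1] and spreading processes on changing networks. Semi-Markov models allow the time between switches to be non-exponential. For bounded sojourn times, their mean stability was characterized by a spectral radius in [2], and the criterion was extended to Markov regenerative switching in [3].

For design, Ogura and Preciado [4] optimized Markov-switched positive networks by geometric programming. Zhao, Ogura, and Sugimoto [5] proved that, for semi-Markov switching with bounded sojourn times and posynomial data, maximizing the mean decay rate under a budget is a convex problem. Related work covers other performance measures [6], finite horizons [7], and the design of transition rates [8]. The method of [5] needs the exact transition probabilities and sojourn densities. Replacing them by estimates raises two difficulties. First, a perturbation of size $\delta$ can move the spectral radius of an $n\times n$ nonnegative matrix by $\delta^{1/n}$. Second, the mean of the state is dominated by atypical switching paths, along which a running estimate of the law is wrong.

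This paper overcomes both difficulties. Theorem 5 removes the boundedness assumption from the theorem of [5]. For bounded sojourn times and irreducible switching, it also shows that the decay rate is Lipschitz in the law with a dimension-free constant, which yields a design from data. Theorem 6 gives an adaptive rule that attains at least the optimal rate of [5] without knowing the law, and does the corresponding thing for every other positive moment. The results for unknown laws assume a compact feasible set, and the adaptive rule uses a time-varying parameter. Proposition 7 shows that time variation is necessary when sojourn times may be unbounded. It also shows that repeatedly solving the program of [5] with a consistent estimate of the law can miss the optimal rate.

Several ingredients are known. The convexity we use goes back to Kingman [9] and Cohen [10, 11], and optimization over logarithmic weights appears in [12]. Matching the best constant strategy without knowing the law is the aim of universal portfolio theory [13, 14], and Merhav [15] studied universal strategies for exponential moments. Our update is online gradient descent [16], in its forms with delay [17] and memory [18]. Pairing such an update with weights determined by the past is familiar from online stochastic programming [19]. Regret bounds for Markov jump systems [20] and population dynamics [21] concern additive costs. To our knowledge, the dimension-free estimate and the moment guarantees below are new.

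Section 2 states the results and Section 3 proves the two theorems. Section 4 contains examples, including the lower bounds.

### Notations

Inequalities and absolute values of vectors and matrices are entrywise, as are $\log[\cdot]$ and $\exp[\cdot]$. We write $\|\cdot\|$ for the $\ell^1$ norm and its induced matrix norm, $\|\cdot\|_2$ for the Euclidean norm, and $\mathbf 1$ for the vector of ones. The spectral radius is $\rho(\cdot)$, with $\rho=\infty$ for a nonnegative matrix having an infinite entry. A nonnegative function $f$ is *superconvex* if $f(\lambda u+(1-\lambda)v)\le f(u)^\lambda f(v)^{1-\lambda}$ for $0<\lambda<1$.

## 2. Main results

Consider the system

$$\frac{dx}{dt}=A_{\sigma(t)}(\theta)\,x(t),\qquad x(0)=x_0\in\mathbb R^n_+ ,$$

with parameter $\theta\in\Theta\subset(0,\infty)^\ell$. The signal $\sigma$ takes the value $\sigma_k\in\{1,\dots,N\}$ on $[t_k,t_{k+1})$, where the jump times $0=t_0<t_1<\cdots$ tend to infinity. The sojourn times are $h_k=t_{k+1}-t_k$.

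We call $\sigma$ *semi-Markov with kernel $Q$* if, given the past and $\sigma_k=j$, the pair $(\sigma_{k+1},h_k)$ has law $Q_j$. Self-transitions are allowed, and no density or moment is assumed. Expectation given $\sigma_0=j$ is written $E_j$.

For a cost $C$ and a budget $\bar C$, put

$$U=\{\log[\theta]:\theta\in\Theta,\ C(\theta)\le\bar C\}.$$

We use the variable $u=\log[\theta]$ and write $A_j(u)$ for the system matrices. The transition matrix from time $s$ to time $t$ under a constant $u$ is $\Phi_u(t,s)$.

**Definition 1.** For semi-Markov $\sigma$ and $p>0$, the *$p$th moment decay rate* is

$$\gamma_p(u)=-\limsup_{t\to\infty}\frac1{pt}\log\max_jE_j\|\Phi_u(t,0)\|^p .$$

For stationary ergodic $\sigma$, the *almost sure decay rate* is $\gamma_0(u)=-\lim_{t\to\infty} t^{-1}\log\|\Phi_u(t,0)\|$. We set $\gamma_p^\star=\sup_{u\in U}\gamma_p(u)$ for $p\ge0$.

The rate $\gamma_1$ is the one optimized in [5], except that we allow negative values. By the subadditive ergodic theorem, $\gamma_0(u)$ exists almost surely and equals $-\lim_{s\to\infty} s^{-1}E\log\|\Phi_u(s,0)\|$.

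**Problem 2.** Given the matrices $A_j(\cdot)$ and observations of $\sigma$, but not its law, attain the rate $\gamma_p^\star$ while respecting the budget.

**Assumption 3.**

1. The set $U$ is nonempty and convex. Each diagonal entry of $A_j(u)$ is convex on $U$. Each off-diagonal entry is either identically zero, or positive and superconvex on $U$.
2. The set $U$ is compact, and the $A_j$ are continuously differentiable near $U$.

**Remark 4.** The posynomial hypotheses of [5] imply item 1 and the differentiability in item 2. Compactness is an additional hypothesis. It holds under box constraints such as those in the example of [5].

Under Assumption 3, fix $L>0$ with $\|A_j(u)\|\le L$ for all $j$ and all $u\in U$. Then

$$e^{-L(t-s)}\le\|\Phi_u(t,s)\|\le e^{L(t-s)},\qquad|\gamma_p(u)|\le L,\qquad\tilde A_j:=A_j+LI\ge0 .$$

### Constant parameters

Let $\mathcal A_Q(u,g)$ be the $nN\times nN$ matrix with blocks

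$$[\mathcal A_Q(u,g)]_{ij}=\int_{(0,\infty)}e^{(A_j(u)+gI)h}\,Q_j(i,dh),$$

and consider the program

$$\underset{u\in U,\ g\in\mathbb R}{\text{maximize}}\quad g\qquad\text{subject to}\quad\log\rho(\mathcal A_Q(u,g))\le0. \tag{1}$$

We compare kernels in the Kolmogorov-type distance

$$d(Q,\hat Q)=\max_{i,j}\ \sup_{s\ge0}\big|Q_j(i,[s,\infty))-\hat Q_j(i,[s,\infty))\big| .$$

For $\eta,q>0$, draw an edge $j\to i$ whenever $Q_j(i,[\eta,\infty))\ge q$. Call $Q$ *$(H,\eta,q)$-regular* if its sojourn times are at most $H$ and there is a walk of positive length from every mode to every mode. Every kernel with bounded sojourn times and an irreducible embedded chain is regular for some $H,\eta,q$.

**Theorem 5.**

(a) *Under Assumption 3.1 and for any kernel $Q$, program (1) is convex and*

$$\gamma_1(u)=\sup\{g:\rho(\mathcal A_Q(u,g))\le1\}.$$

*In particular, the value of (1) is $\gamma_1^\star$.*

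(b) *Let Assumption 3 hold. Let $Q$ be $(H,\eta,q)$-regular, and let $\hat Q$ be any kernel with sojourn times at most $H$. Then the corresponding rates satisfy*

$$\sup_{u\in U}|\gamma_1(u)-\hat\gamma_1(u)|\le\Gamma\,d(Q,\hat Q),$$

*where $\Gamma$ depends only on $L,N,H,\eta,q$, and not on $n$ or $\ell$.*

(c) *In (b), let each $\hat Q_j$ be the empirical law of $m$ independent draws from $Q_j$, and let $\hat u$ solve (1) for $\hat Q$. For $0<\delta<1$, with probability at least $1-\delta$,*

$$\gamma_1(\hat u)\ge\gamma_1^\star-2\Gamma\sqrt{\frac{2\log(2N/\delta)}{m}} .$$

The draws in (c) may be the first $m$ departures from each mode along a single trajectory.

### An adaptive rule

The rule learns the parameter together with the weights of a linear Lyapunov function. Set

$$\tau_k=\log^2(k+3),\qquad T_0=0,\qquad T_{k+1}=T_k+\tau_k .$$

Let $S_k$ be the first jump time in $[T_k,T_{k+1})$, or $T_k$ if there is none. The rule maintains points

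$$z_k=(u_k,w_k)\in Z_k:=U\times[-\tau_k,\tau_k]^{N\times n}$$

and applies $\theta(t)=\exp[u_k]$ on $[T_k,T_{k+1})$. It starts from $z_0=z_1=z_2=(u_0,0)$ for any $u_0\in U$.

Let $y$ be the resulting trajectory from $y(0)=\mathbf 1$, which can be computed from the switching record. Define

$$V_k=\sum_ae^{w_k(\sigma(S_k),a)}y_a(S_k),\qquad \xi_{k,a}=e^{w_k(\sigma(S_k),a)}y_a(S_k)/V_k .$$

Holding the probability vector $\xi_k$ fixed, define for $z=(u,w)$ and $z'=(u',w')$

$$F_k(z,z')=\log\sum_{a,b}\xi_{k,a}\,e^{w'(\sigma(S_{k+1}),b)-w(\sigma(S_k),a)}\big[\Phi_{u'}(S_{k+1},T_{k+1})\,\Phi_u(T_{k+1},S_k)\big]_{ba}. \tag{2}$$

With $\Pi_k$ the Euclidean projection onto the convex set $Z_k$, the update is

$$z_{k+3}=\Pi_{k+3}\Big(z_{k+2}-\frac{D_k}{\sqrt{k+1}}\Big),\qquad D_k=(\nabla_z+\nabla_{z'})F_k(z_k,z_{k+1}). \tag{3}$$

The budget is met at all times, and the state is never measured. The parameter used from time $T_{k+3}$ depends only on the jump times and modes before $T_{k+2}$. Thus the observation delay exceeds one and tends to infinity. The rule involves neither the law of $\sigma$ nor $p$.

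**Theorem 6.** *Let Assumption 3 hold, and let $x$ be the trajectory under rule (3).*

(a) *For every semi-Markov kernel and every $p>0$,*

$$\limsup_{t\to\infty}\frac1{pt}\log\max_jE_j\|x(t)\|^p\le-\gamma_p^\star .$$

(b) *If $\sigma$ is stationary and ergodic, or is obtained from such a process by deleting an initial segment, then almost surely*

$$\limsup_{t\to\infty}\frac1t\log\|x(t)\|\le-\gamma_0^\star .$$

(c) *If $\sigma$ is semi-Markov with bounded sojourn times, there is a constant $c$, depending on the system and the kernel, such that*

$$\max_jE_j\|x(t)\|\le\|x_0\|\exp\big(-\gamma_1^\star t+c\sqrt t\,\log^3t\big),\qquad t\ge2 .$$

Part (b) covers every semi-Markov process with an irreducible embedded chain and finite mean sojourn times, through its stationary version.

The next result shows the limits of both theorems. The *loss* of a constant $u$ is $\gamma_1^\star-\gamma_1(u)$.

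**Proposition 7.** *Each statement below holds for some system satisfying Assumption 3 with $n\le2$ and $N=2$.*

(a) *Any method that selects a constant parameter from $m$ draws per mode has, under some $(1,1,\frac14)$-regular kernel, loss at least $1/(16\sqrt m)$ with probability at least $\frac14$.*

(b) *If unbounded sojourn times are allowed, any such method has, under some kernel, loss at least $\frac14$ with probability at least $\frac14$, whatever $m$ is.*

(c) *There are two kernels with unit sojourn times with the following property. If $\theta(t)$ depends only on $\sigma$ up to time $t-1$, then for each integer $t\ge1$, under one of the kernels,*

$$\max_jE_j\|x(t)\|\ge\tfrac12\|x_0\|\exp\big(-\gamma_1^\star t+\sqrt{t/3}\big).$$

(d) *There are two kernels with unit sojourn times such that any causal rule converging almost surely to the optimal constant parameter under the first has mean decay rate strictly below $\gamma_1^\star$ under the second.*

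## 3. Proof

We begin with three lemmas. The first is the convexity property of [9–11], included for completeness.

**Lemma 8.** *Under Assumption 3.1, the entries of $e^{A_j(u)h}$ are superconvex in $u$ for every $h\ge0$. Superconvexity is preserved by sums, products, positive powers, finite limits, and finite integrals. A matrix with superconvex entries has a superconvex spectral radius.*

*Proof.* Hölder's inequality handles sums and integrals, and the other closure properties are immediate. Split $A_j=\Delta+O$ into its diagonal and off-diagonal parts. The remaining claims follow from

$$e^{A_jh}=\lim_{r\to\infty}\big(e^{\Delta h/r}(I+Oh/r)\big)^r,\qquad\rho(X)=\lim_{r\to\infty}(\mathbf 1^\top X^r\mathbf 1)^{1/r}\quad(X\ge0).\qquad\square$$

The second lemma says that cutting a trajectory into pieces costs only a constant factor per cut. The cuts may depend on the whole signal, and the sojourn times may be unbounded.

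**Lemma 9.** *Fix $u$, $p>0$, and any kernel. Put*

$$R_g(t,s)=e^{g(t-s)}\|\Phi_u(t,s)\|,\qquad B(g)=\max_j\sum_{k\ge0}E_jR_g(t_k,0)^p .$$

(a) *If $g<\gamma_p(u)$, then $B(g)<\infty$.*

(b) *If $B(g)<\infty$ and $g'<g$, there is a constant $c$ such that, for all $j$ and all $m\ge1$,*

$$E_j\sup_{0=s_0\le s_1\le\dots\le s_m}\ \prod_{r=1}^mR_{g'}(s_r,s_{r-1})^p\le c^m .$$

*In particular, $\gamma_p(u)\ge g$.*

*Proof.* (a) Let $\kappa=\max_jE_je^{-h_0}<1$. The probability that $t_k<1$ is at most $e\kappa^k$. Hence, given the history up to the first jump at or after an integer time $r$, the expected number of jumps in $[r,r+1)$ is at most $e/(1-\kappa)$. At each such jump, $R_g(t_k,0)$ is at most a constant times $R_g(r,0)$. Therefore $B(g)$ is at most a constant times $\max_j\sum_rE_jR_g(r,0)^p$, which is finite because $g<\gamma_p(u)$.

(b) Let $\alpha_j$ be the spectral abscissa of $A_j(u)$. For some $c_0\ge1$ and all $s\ge0$,

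$$e^{\alpha_js}\le\|e^{A_js}\|\le c_0e^{(\alpha_j+g-g')s}.$$

Mark each sojourn $[t_k,t_{k+1})$ that contains one of $s_1,\dots,s_m$. Add as further cuts those endpoints of marked sojourns that do not exceed $s_m$. By submultiplicativity the product does not decrease, and it now has at most $3m$ factors.

Suppose that $\nu$ factors, of total duration $h'$, lie in a marked sojourn $[t_k,t_{k+1})$ of mode $j$. Their product is at most $c_0^\nu e^{(\alpha_j+g)h'}$. In every marked sojourn but the last, $h'=h_k$, so the exponential is at most $R_g(t_{k+1},t_k)$. In the last one, $h'\le h_k$, so it is at most $\max\{1,R_g(t_{k+1},t_k)\}$. The other factors, at most $m$ in number, run between jump times and satisfy $R_{g'}\le R_g$.

Padding with factors equal to one, we bound the original product by

$$c_0^{3m}\prod_{r=1}^{2m}R_g(t_{k_r},t_{k_{r-1}})\qquad\text{for some }0=k_0\le k_1\le\dots\le k_{2m}.$$

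Raise this to the power $p$ and sum over all such index sequences. By the Markov property at jump times, the expectation is at most $c_0^{3mp}B(g)^{2m}$. The last assertion follows by taking $m=1$ and letting $g'\uparrow g$. $\square$

The third lemma is a deterministic estimate for the adaptive rule.

**Lemma 10.** *Under Assumption 3 there is a constant $c$ such that, for every signal, all $0\le k_0\le K$, and all $z^\star\in Z_{k_0}$,*

$$\log V_K\le\log V_{k_0}+\sum_{k=k_0}^{K-1}F_k(z^\star,z^\star)+c\,\tau_K^2\sqrt K .$$

*Proof.* All implied constants are independent of the signal. By construction,

$$F_k(z_k,z_{k+1})=\log V_{k+1}-\log V_k ,$$

and $F_k$ is jointly convex by Lemma 8.

We first show that its gradient at $(z_k,z_{k+1})$ has norm $O(\tau_k)$. The gradients in $w$ and $w'$ are probability vectors up to sign. For the other variables, write $F_k=\log(v^\top\Phi\zeta)$. Here $\Phi$ is the matrix in (2), $\zeta\ge0$ is nonzero, and $v_b=e^{w'(\sigma(S_{k+1}),b)}$. The duration $D=S_{k+1}-S_k$ is at most $\tau_k+\tau_{k+1}$.

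By Assumption 3 there is a constant $G$ such that $|\partial A_j|\le G(I+\tilde A_j)$ on $U$ for every derivative $\partial$ in a unit direction. Let $\Psi_s$ be obtained from $\Phi$ by replacing each $A_j$ with $e^s\tilde A_j$, and put $\varphi(s)=\log(v^\top\Psi_s\zeta)$. The variation-of-constants formula gives

$$|\partial F_k|\le G\,\big(D+\varphi'(0)\big).$$

The function $\varphi$ is convex, since $v^\top\Psi_s\zeta$ is a power series in $e^s$ with nonnegative coefficients. Moreover, $\Psi_0\ge I$ and $\|\Psi_1\|\le e^{6LD}$. Hence

$$\varphi'(0)\le\varphi(1)-\varphi(0)\le6LD+\log\frac{\max_bv_b}{\min_bv_b}\le6LD+2\tau_{k+1},$$

which proves the gradient bound.

Put $\lambda_k=(k+1)^{-1/2}$. The sets $Z_k$ increase and projections are nonexpansive. Therefore both $z_k$ and $z_{k+1}$ lie within $O(\lambda_k\tau_k)$ of $z_{k+2}$. Convexity now yields

$$F_k(z_k,z_{k+1})-F_k(z^\star,z^\star)\le\langle D_k,z_{k+2}-z^\star\rangle+O(\lambda_k\tau_k^2).$$

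For $k\ge k_0$, nonexpansiveness also gives

$$\langle D_k,z_{k+2}-z^\star\rangle\le\frac{\|z_{k+2}-z^\star\|_2^2-\|z_{k+3}-z^\star\|_2^2}{2\lambda_k}+\frac{\lambda_k}2\|D_k\|_2^2 .$$

Sum over $k_0\le k<K$. Since $\lambda_k$ decreases and $Z_{K+2}$ has diameter $O(\tau_K)$, summation by parts bounds the first terms by $O(\tau_K^2\sqrt K)$. The other terms obey the same bound because $\sum_{k<K}\lambda_k\le2\sqrt K$. $\square$

### Proof of Theorem 5

(a) The $(i,j)$ block of $\mathcal A_Q(u,g)^k$ is $E_j[e^{gt_k}\Phi_u(t_k,0)1_{\{\sigma_k=i\}}]$. So, for $p=1$, we have $B(g)<\infty$ if and only if $\rho(\mathcal A_Q(u,g))<1$. By Lemma 9(a), this holds whenever $g<\gamma_1(u)$.

Conversely, suppose $\rho(\mathcal A_Q(u,g))\le1$. Decreasing $g$ strictly decreases every positive entry, so $\rho(\mathcal A_Q(u,g'))<1$ for all $g'<g$. Lemma 9(b) then gives $\gamma_1(u)\ge g$.

Convexity follows from Lemma 8. Infinite entries cause no difficulty: by Hölder's inequality, an entry that is finite at two points is finite on the segment between them.

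(b) Put $d=d(Q,\hat Q)$ and

$$\Lambda=\big(2e^{3LH}/q\big)^{N(\lceil H/\eta\rceil+1)},\qquad\Gamma=\frac{4N\Lambda^2e^{5LH}}{q\eta}.$$

We may assume $0<\Gamma d\le2L$, since both rates lie in $[-L,L]$. As $\eta\le H$, we have $\Gamma\ge4L/q$ and hence $d\le q/2$. Both kernels are then $(H,\eta,q/2)$-regular. We use only this symmetric fact, so it suffices to prove $\hat\gamma_1(u)\ge\gamma_1(u)-\Gamma d$.

Fix $u$ and take $-2L\le g<\gamma_1(u)$. Put $b=L-g\in[0,3L]$. The vector $v^\top=\mathbf 1^\top(I-\mathcal A_Q(u,g))^{-1}$ is positive and satisfies $v^\top\mathcal A_Q(u,g)\le v^\top$. Write $v_1,\dots,v_N\in\mathbb R^n$ for its blocks. For each edge $j\to i$,

$$v_j^\top\ge v_i^\top[\mathcal A_Q(u,g)]_{ij}\ge\tfrac q2e^{-3LH}\,v_i^\top e^{\tilde A_j\eta}.$$

For any $i$ and $j$, there is a walk from $j$ to $i$ of length at most $N(\lceil H/\eta\rceil+1)$ that departs from $j$ at least $\lceil H/\eta\rceil$ times. Chain the last inequality along this walk. Every factor $e^{\tilde A_{j'}\eta}$ is at least $I$, so those with $j'\ne j$ may be deleted. We obtain

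$$v_i^\top\le v_i^\top e^{\tilde A_jH}\le\Lambda v_j^\top\qquad\text{for all }i,j. \tag{4}$$

This inequality is what makes the estimate independent of the dimension.

Let $\varepsilon=\Gamma d\le2L$. We use $e^{\tilde A_jh}\ge I$, the bound $v_i\ge v_j/\Lambda$ from (4), and $1-e^{-\varepsilon h}\ge\varepsilon he^{-\varepsilon h}$. These give

$$\sum_iv_i^\top[\mathcal A_Q(u,g)-\mathcal A_Q(u,g-\varepsilon)]_{ij}\ge\frac{q\eta e^{-5LH}}{2\Lambda}\,\varepsilon\,v_j^\top=2N\Lambda d\,v_j^\top . \tag{5}$$

Next let $f(h)=e^{-(b+\varepsilon)h}e^{\tilde A_jh}$. The product rule gives

$$f(0)+\int_0^H|f'(s)|\,ds\le I+(e^{\tilde A_jH}-I)+e^{\tilde A_jH}=2e^{\tilde A_jH}.$$

Integrate the identity $f(h)=f(0)+\int_0^Hf'(s)1_{\{h\ge s\}}\,ds$ against $\hat Q_j(i,dh)-Q_j(i,dh)$ and apply (4). The result is

$$\sum_iv_i^\top[\mathcal A_{\hat Q}(u,g-\varepsilon)-\mathcal A_Q(u,g-\varepsilon)]_{ij}\le2N\Lambda d\,v_j^\top . \tag{6}$$

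By (5) and (6), $v^\top\mathcal A_{\hat Q}(u,g-\varepsilon)\le v^\top$. This matrix therefore has spectral radius at most one, and (a) gives $\hat\gamma_1(u)\ge g-\Gamma d$. Let $g\uparrow\gamma_1(u)$.

(c) Encode $(i,h)$ as the real number $iH+h$. The events in the definition of $d$ become intervals, so $d$ is at most twice the largest deviation of the $N$ empirical distribution functions. By the Dvoretzky–Kiefer–Wolfowitz inequality [22], each deviation exceeds $s$ with probability at most $2e^{-2ms^2}$. Thus $d\le\sqrt{2\log(2N/\delta)/m}$ with probability at least $1-\delta$.

For bounded sojourn times, (1) has a solution by continuity and compactness. By (a), $\hat u$ maximizes $\hat\gamma_1$. Two applications of (b) finish the proof. $\square$

### Proof of Theorem 6

Positivity gives $x(t)\le\|x_0\|\,y(t)$, so it suffices to bound $y$. For large $t$, define $K$ by $T_K\le t<T_{K+1}$. Then $K$ is of order $t/\log^2t$ and $\tau_K$ is of order $\log^2t$, so $\tau_K^2\sqrt K=O(\sqrt t\log^3t)$. Also,

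$$|S_K-t|\le\tau_K,\qquad\big|\log\|y(t)\|-\log V_K\big|\le(L+1)\tau_K . \tag{7}$$

For $z^\star=(u,0)$, definition (2) gives $F_k(z^\star,z^\star)\le\log\|\Phi_u(S_{k+1},S_k)\|$. Lemma 10 with $k_0=0$ therefore shows that, uniformly over all signals and all $u\in U$,

$$\log\|y(t)\|\le\sum_{k<K}\log\|\Phi_u(S_{k+1},S_k)\|+O(\sqrt t\log^3t). \tag{8}$$

(a) Fix $u\in U$ and $g<\gamma_p(u)$. By (7), (8), and both parts of Lemma 9,

$$E_j\|y(t)\|^p\le c^Ke^{-pgt+o(t)}.$$

Since $K=o(t)$, the claim follows by letting $g\uparrow\gamma_p(u)$ and taking the supremum over $u$.

(b) Fix $u\in U$ and $s>0$. Cut an interval $[a,b]$ along a grid of mesh $s$. Submultiplicativity bounds $\log\|\Phi_u(b,a)\|$ by the sum of $\log\|\Phi_u(r+s,r)\|$ over the grid points $r\in[a,b)$, plus an end correction of at most $3Ls$. Averaging over the position of the grid gives

$$\log\|\Phi_u(b,a)\|\le\frac1s\int_a^b\log\|\Phi_u(r+s,r)\|\,dr+3Ls .$$

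Insert this in (8). Because $K=o(t)$, every signal satisfies

$$\limsup_{t\to\infty}\frac{\log\|y(t)\|}t\le\limsup_{t\to\infty}\frac1{st}\int_0^t\log\|\Phi_u(r+s,r)\|\,dr .$$

Deleting an initial segment changes neither the right side nor $\gamma_0(u)$. By Birkhoff's theorem, the right side almost surely equals $s^{-1}E\log\|\Phi_u(s,0)\|$, computed for the stationary process. Let $s\to\infty$ through the integers, and then take a sequence of points $u$ with $\gamma_0(u)\to\gamma_0^\star$.

(c) Here we compare with nonzero weights. Let $H$ bound the sojourn times, let $(u^\star,\gamma_1^\star)$ solve (1), and write $\mathcal A(g)=\mathcal A_Q(u^\star,g)$. Fix a large $t$ and put $g=\gamma_1^\star-1/t$.

Since $1-e^{-h/t}\ge(1-e^{-h})/t$, we have $\mathcal A(g)\le(1-c_1/t)\mathcal A(\gamma_1^\star)$ for some $c_1>0$ independent of $t$. Since $\rho(\mathcal A(\gamma_1^\star))\le1$, the Jordan form gives $\|\mathcal A(\gamma_1^\star)^r\|=O((r+1)^{nN-1})$. Hence

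$$v^\top=\mathbf 1^\top\sum_{r\ge0}\mathcal A(g)^r$$

has entries between $1$ and $O(t^{nN})$, and $v^\top\mathcal A(g)\le v^\top$. The last inequality says that, for each coordinate vector $e_a$ and each initial mode,

$$e^{gt_r}\,v_{\sigma_r}^\top\Phi_{u^\star}(t_r,0)\,e_a,\qquad r=0,1,\dots, \tag{9}$$

is a nonnegative supermartingale.

Let $z^\star=(u^\star,\log[v])$ and $k_0=\lceil\sqrt t\rceil$. The entries of $\log[v]$ are $O(\log t)$, whereas $\tau_{k_0}\ge\frac14\log^2t$. So for large $t$ we have $z^\star\in Z_{k_0}$, $\tau_{k_0}>H$, and $k_0\le K$.

For $k\ge k_0$, the interval $[T_k,T_{k+1})$ contains a jump. Thus $S_k$ is the first jump at or after $T_k$, and its index is a stopping time of the jump chain. The probability vector $\xi_k$ is determined by the history $\mathcal F_k$ up to $S_k$. Restart (9) at $S_k$, stop it at $S_{k+1}$, divide by its initial value, and average over $a$ with weights $\xi_{k,a}$. Optional stopping gives

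$$E_j\big[\exp\big(F_k(z^\star,z^\star)+g(S_{k+1}-S_k)\big)\,\big|\,\mathcal F_k\big]\le1 .$$

By iteration,

$$E_j\exp\Big(\sum_{k=k_0}^{K-1}F_k(z^\star,z^\star)+g(S_K-S_{k_0})\Big)\le1 .$$

Both $S_{k_0}$ and $\log V_{k_0}$ are $O(\sqrt t\log^2t)$ for every signal. Lemma 10 and (7) now yield

$$E_j\|y(t)\|\le\exp\big(-gt+O(\sqrt t\log^3t)\big).$$

Since $gt=\gamma_1^\star t-1$, this proves the claim for large $t$. Enlarging $c$ covers all $t\ge2$. $\square$

## 4. Examples

### Proof of Proposition 7

Label the two modes $j=\pm1$ and let $U=[-1,1]$. Under the law $P^\beta$, all sojourn times equal one and the modes are independent, with mode $j$ having probability $e^{\beta j}/(2\cosh\beta)$. We draw the initial mode from this distribution too. This suffices, because a maximum over initial modes is at least their average.

(a) Take $A_j(u)=\operatorname{diag}(u+j,\,-u)$. With $\kappa_\beta=\log(\cosh(\beta+1)/\cosh\beta)$, we have $-\gamma_1(u)=\max\{u+\kappa_\beta,-u\}$. The loss is therefore $|u+\kappa_\beta/2|$.

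Let $\beta=1/(4\sqrt m)$. Both $P^\beta$ and $P^{-\beta}$ are $(1,1,\frac14)$-regular, and

$$\kappa_\beta-\kappa_{-\beta}\ge2\beta\tanh\tfrac34\ge\beta .$$

So every $u$ has loss at least $\beta/4$ under one of the two laws. The relative entropy between the two laws of the $2m$ draws is $4m\beta\tanh\beta\le\frac14$. By Pinsker's inequality their total variation distance is below $\frac12$. The two failure probabilities therefore sum to at least $\frac12$.

For the remaining parts, take the scalar system $A_j(u)=ju$ with $x_0=1$. Under $P^\beta$ with $|\beta|\le1$,

$$\gamma_1(u)=\log\cosh\beta-\log\cosh(\beta+u).$$

The optimum is $u=-\beta$, and $\gamma_1^\star=\log\cosh\beta$.

(b) Modify $P^1$ so that, with probability $1/(4m)$, a sojourn time is drawn from a Pareto law. A single long sojourn then shows that $\gamma_1(u)=-|u|$, so the loss is $|u|$. Under $P^1$ the loss is $\log\cosh(1+u)$. For every $u$, one of these two losses is at least $\frac14$, because $\log\cosh\frac34>\frac14$. The two sample laws are within $\frac12$ in total variation, and we conclude as in (a).

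(c) Let $Y=\sum_{k<t}\sigma_k$. We have $\log x(t)=\sum_{k<t}\sigma_k\int_k^{k+1}u(s)\,ds$, and the $k$th integral depends only on $\sigma_0,\dots,\sigma_{k-1}$. Hence $E^0\log x(t)=0$. A change of measure and Jensen's inequality give

$$E^1x(t)+E^{-1}x(t)=\frac{E^0[x(t)(e^Y+e^{-Y})]}{(\cosh1)^t}\ge\exp\big(-\gamma_1^\star t+E^0|Y|\big).$$

By Hölder's inequality, $E^0|Y|\ge(E^0Y^2)^{3/2}/(E^0Y^4)^{1/2}\ge\sqrt{t/3}$.

(d) Suppose $u(t)\to-\frac12$ almost surely under $P^{1/2}$. By bounded convergence, $E^{1/2}[\log x(t)+Y/2]=o(t)$. A change of measure and Jensen's inequality give

$$E^1x(t)=\Big(\frac{\cosh\frac12}{\cosh1}\Big)^tE^{1/2}\big[x(t)e^{Y/2}\big]\ge\Big(\frac{\cosh\frac12}{\cosh1}\Big)^te^{o(t)}.$$

Under $P^1$, the rule thus falls short of $\gamma_1^\star$ by at least $\log\cosh\frac12>0$. $\square$

### The role of positivity

Without positivity, no dimension-free constant is possible in Theorem 5(b). Let two modes alternate. Mode 1 lasts one time unit, and $A_1$ is the shift with $A_1e_a=e_{a+1}$ and $A_1e_n=0$. Mode 2 is the rotation $A_2=2\pi(e_1e_n^\top-e_ne_1^\top)$. It lasts $\frac14$ with probability $\delta<1$, and one time unit otherwise.

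For $\delta=0$ the growth is polynomial, since $e^{A_2}=I$. Hence $\gamma_1=0$.

For $\delta>0$, consider $n$ cycles in which only the last rotation is short. This pattern has probability $\delta(1-\delta)^{n-1}$ and duration $2n-\frac34$. Its transition matrix $e^{A_2/4}e^{nA_1}$ has trace at least $n^{n-1}/(n-1)!$, and so has spectral radius at least $e^{n-O(\log n)}$. Repeating the pattern gives

$$-\gamma_1\ge\tfrac12\big(1+\log(1-\delta)\big)-o(1)\qquad(n\to\infty).$$

The two kernels are at distance $\delta$, yet for small $\delta$ and large $n$ their rates differ by more than $\frac13$.

### A population in a fluctuating environment

In the spirit of the intervention problem of [5], consider one population and two drugs, each effective in one environment:

$$A_1=3+2/\theta_1,\qquad A_2=-2+2/\theta_2,\qquad\theta\in[1,2]^2,\qquad\theta_1\theta_2\le2 .$$

The environment is redrawn independently after each time unit, and environment 1 has probability $0.1$. Then

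$$\gamma_1=-\log(0.1e^{A_1}+0.9e^{A_2}),\qquad\gamma_0=-(0.1A_1+0.9A_2).$$

Both optima use the full budget. Differentiation along $\theta_1\theta_2=2$ shows that they lie at opposite endpoints:

| Design | Mean rate | Almost sure rate |
|---|---|---|
| Constant $\theta=(2,1)$, optimal for the mean | $\gamma_1^\star\approx-1.85$ | $-0.4$ |
| Constant $\theta=(1,2)$, optimal almost surely | $\approx-2.72$ | $\gamma_0^\star=0.4$ |
| Rule (3) | at least $\gamma_1^\star$ | at least $0.4$ |

The constant dose that is optimal for the mean lets the population grow almost surely. Rule (3) has at least the same mean rate and drives the population to zero almost surely, without being told the probabilities. No constant dose does both.

## 5. Conclusion

The convex program of [5] remains exact for arbitrary sojourn times. On a compact feasible set, with bounded sojourn times and irreducible switching, it can be built from data with an error of optimal order that does not depend on the dimension. If the parameter may be retuned from a delayed switching record, one rule matches the best constant parameter for every semi-Markov law and every positive moment. We have not optimized the constant $\Gamma$, and we do not know whether the factor $\log^3t$ in Theorem 6(c) can be removed.
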